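# Worst-case limits of dual tuning parameter selection rules for nuclear norm regularized multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Summary:** The rules of Shang and Kong bound the rank of the solution of nuclear norm regularized multivariate linear regression (NMLR) by locating the dual solution in a region. No rule of this kind can beat the ideal rule, which knows the dual solution exactly. We show that the ideal rule can itself fail on a whole interval of tuning parameters. For every $r\ge2$ we construct square invertible data such that, on an interval, the solution has $r$ zero singular values and the ideal rule detects exactly one. This is sharp: for square invertible data, the rule detects at least one whenever one exists, except at a single tuning parameter. For every $\varepsilon>0$ we then obtain data on which it detects at most a fraction $\varepsilon$ of the zero singular values throughout $[\varepsilon\lambda_{\max},(1-\varepsilon)\lambda_{\max}]$. Other data, with a bounded condition number, make it overestimate the rank by a fixed factor throughout $[\varepsilon\lambda_{\max},\lambda_{\max}/2]$. All these data are specially constructed rather than generic, and the proof gives no explicit bound on their size.

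## 1 Introduction

A standard way to estimate a low-rank coefficient matrix in multivariate regression is to penalize its nuclear norm (Yuan et al., 2007). The resulting estimator, NMLR, has no closed form. It is therefore useful to know, before solving the problem, which tuning parameters produce which rank.

For the LASSO, the analogous task is performed by safe screening (El Ghaoui et al., 2012; Wang et al., 2015). Shang and Kong (2019a) carried this method over to NMLR, and Shang and Kong (2019b) extended it to other losses. Their rules PSR, PSRi, PSRfn and PSR+ enclose the dual solution $C^*(\lambda)$ in different balls. All four end with the same step, their Theorem 2.2: if $\sigma_i(X^TC^*(\lambda))<1$, then the $i$th singular value of the estimator is zero. Other ways of shrinking such regions are known (Fercoq et al., 2015; Yamada and Yamada, 2021). The limit of this process is the single point $C^*(\lambda)$, and we call the resulting rule *ideal*.

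The ideal rule gives the true rank exactly when strict complementarity holds. For a fixed invertible design and tuning parameter, this is the case for almost every response (Drusvyatskiy and Lewis, 2011). Zhou and So (2017) gave a failure at one tuning parameter, for a general measurement operator. A failure at isolated parameters, however, still leaves the rank determined on the intervals between them.

For the LASSO, failure on an interval comes from a simple tie: take the response $(1,0)^T$ and the predictors $(1,0)^T$ and $(1,1)^T$. In parametric semidefinite programming (Mohammad-Nezhad and Terlaky, 2020), one can append a degenerate block that does not depend on the parameter. Neither device carries over to NMLR. Every block depends on $\lambda$, and we show below that a rank-one solution never sustains a tie. This raises a question: *is the ideal rule exact for every data set outside a finite set of tuning parameters, and if not, how much can it miss?*

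We answer the first part in the negative. In the spirit of the worst-case LASSO paths of Mairal and Yu (2012), the data are built adversarially. To our knowledge, they are the first NMLR data on which strict complementarity fails on an interval. Our contributions are as follows.

(i) We show that the ideal rule can detect only one of arbitrarily many zero singular values on an interval. For square invertible data, we classify all pairs of detected and actual numbers that can persist on an interval.

(ii) We extend the failure to any prescribed range $[\varepsilon\lambda_{\max},(1-\varepsilon)\lambda_{\max}]$.

(iii) We show that the worst factor by which the rank can be overestimated on an interval is greater than one and at most two.

Section 2 defines the ideal rule. Section 3 states the results, and Section 4 describes the construction. Section 5 concludes. The appendices contain the cited tools and all proofs.

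## 2 Preliminaries

For $X\in\mathbb R^{n\times p}$, $Y\in\mathbb R^{n\times q}$ and $\lambda>0$, NMLR is the problem
$$\min_B\ \tfrac12\|Y-XB\|_F^2+\lambda\|B\|_*.$$
A pair $(B,C)$ solves this problem and its dual if and only if
$$Y=XB+\lambda C,\qquad \|X^TC\|_2\le1,\qquad \langle X^TC,B\rangle=\|B\|_*.\tag{1}$$
The dual solution $C^*(\lambda)$ is unique. So is $B^*(\lambda)$, because (1) puts its columns in the row space of $X$. We have $B^*(\lambda)=0$ if and only if $\lambda\ge\lambda_{\max}=\|X^TY\|_2$. Define
$$k(\lambda)=\operatorname{rank}B^*(\lambda),\qquad \hat k(\lambda)=\#\{i:\sigma_i(X^TC^*(\lambda))=1\}.$$
The ideal rule is the inequality $k(\lambda)\le\hat k(\lambda)$.

A *dual rule* receives $X$, $\lambda$ and a region $\Omega$ containing $C^*(\lambda)$. It returns a rank bound that is valid for every response whose dual solution lies in $\Omega$. The region may be computed from the data in any way. The four rules of Shang and Kong are of this type.

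**Proposition 2.1.** *No dual rule returns a bound smaller than $\hat k(\lambda)$.*

## 3 Limits of tuning parameter selection rules

### 3.1 Cases in which the ideal rule is accurate

We begin with three elementary facts that hold without any genericity assumption.

**Proposition 3.1.** *Fix $X$ and $Y$.*

*(a) If $\lambda$ is not a singular value of $X^TY$, then $\hat k(\lambda)\le2k(\lambda)$.*

*(b) There are only finitely many $\lambda$ with $k(\lambda)=1<\hat k(\lambda)$.*

*(c) If $X,Y\in\mathbb R^{n\times n}$ are invertible, there is at most one $\lambda$ with $k(\lambda)<n=\hat k(\lambda)$.*

### 3.2 Failure on an interval

Parts (b) and (c) suggest that the ideal rule might always be exact outside a finite set. Our main theorem shows that it is not.

**Theorem 3.1.** *For every integer $r\ge2$ there is a constant $\kappa_r$ with the following property. For every $\varepsilon>0$ there are an integer $n$, invertible matrices $X,Y\in\mathbb R^{n\times n}$ and a number $\lambda'>1$ such that $X$ has condition number at most $\kappa_r$, $1\le\lambda_{\max}\le1+\varepsilon$, and*
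$$\hat k(\lambda)=n\quad(0<\lambda\le1),\qquad\qquad k(\lambda)=n-r,\quad \hat k(\lambda)=n-1\quad(1<\lambda<\lambda').$$

For square data, $n-k$ is the number of zero singular values and $n-\hat k$ is the number detected.

**Corollary 3.1.** *There are square invertible data with $(n-\hat k,\,n-k)=(l,r)$ on an interval of positive length if and only if $l=r=0$ or $1\le l\le r$.*

### 3.3 Failure along the path

The interval in Theorem 3.1 may be short. Rescaled copies of the data remove this restriction.

**Theorem 3.2.** *(a) For every $\varepsilon\in(0,1/2)$ there are square invertible data such that*
$$n-\hat k(\lambda)\le\varepsilon\,(n-k(\lambda))\quad\text{and}\quad k(\lambda)<n\qquad\text{for all }\lambda\in[\varepsilon\lambda_{\max},(1-\varepsilon)\lambda_{\max}].$$

*(b) There are absolute constants $c>0$ and $\kappa$ with the following property. For every $\varepsilon\in(0,1/2)$ there are square invertible data, with $X$ of condition number at most $\kappa$, such that*
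$$\hat k(\lambda)\ge(1+c)\,k(\lambda)\qquad\text{for all }\lambda\in[\varepsilon\lambda_{\max},\lambda_{\max}/2].$$

By Proposition 2.1, these bounds apply to every dual rule, however its region is chosen.

## 4 Construction of the data

We design the solution path first and recover the data from it. The first lemma says what is needed.

**Lemma 4.1.** *Let $J,\mathbf D\in\mathbb R^{n\times n}$ be positive definite, and put $X=J^{-1/2}$ and $Y=X\mathbf D$. Suppose a symmetric matrix $\mathbf Z\succeq J$, a vector $z$ and a number $\rho\ge0$ satisfy*
$$\mathbf Z(I-\rho zz^T)\mathbf Z=\lambda^{-2}\mathbf D^2,\qquad \mathbf Zz=Jz.$$
*Then $k(\lambda)=\operatorname{rank}(\mathbf Z-J)$ and $\hat k(\lambda)=n-\operatorname{rank}(\rho zz^T)$.*

Thus we need a curve of matrices $\mathbf Z$ that agrees with one constant matrix $J$ on a moving $r$-dimensional subspace. We use a closed curve, of which only a short arc will consist of NMLR solutions.

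### 4.1 Loops and kernels

Identify $\theta\in\mathbb T=\mathbb R/\pi\mathbb Z$ with the real point $[\cos\theta:\sin\theta]$ of the Riemann sphere, whose affine coordinate is $s=\tan\theta$. Let $\mathcal R$ be the ring of real rational functions of $s$ with no pole on $\mathbb T$. A dot denotes $d/d\theta$. Put $\rho=\sin\theta\cos\theta$, and call its zeros $0$ and $\pi/2$ the *special points*.

A *loop* consists of positive functions $\omega_1,\dots,\omega_L$ and an $L\times L$ matrix function $T$ on $\mathbb T$. We require $T(0)=0$, $T(\pi/2)=I$, and that $T$ be self-adjoint for $\langle v,v'\rangle=v^T\operatorname{diag}(\omega)v'$. The bracket is also applied to matrices, column by column. Define
$$\Lambda=\operatorname{diag}\Big(\frac{\dot\omega_a}{2\omega_a}\Big),\qquad \nabla=\frac d{d\theta}+\Lambda,\qquad T'=\dot T+[\Lambda,T],\qquad S=\frac{T-T^2-\rho T'}{\rho^2}.$$
In the coordinates $\omega_a^{1/2}v_a$, the operators $\nabla$ and $T\mapsto T'$ are ordinary derivatives. The matrices $T'$ and $S$ are self-adjoint, and $S$ has no pole at the special points.

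A *kernel of degree $N$* is a polynomial $F(x,y)$ with real scalar or matrix coefficients that is homogeneous of degree $N$ in each of $x=(x_0,x_1)$ and $y=(y_0,y_1)$. It is determined by its degree and its *symbol* $F(\bar\zeta,\zeta)$, where $\zeta\in\mathbb C^2$ is a unit vector. Use the spherical coordinates $\xi_1+i\xi_3=2\bar\zeta_0\zeta_1$ and $\xi_2=|\zeta_0|^2-|\zeta_1|^2$. The symbols are then exactly the functions
$$F^0(\xi_1,\xi_2)+i\xi_3F^1(\xi_1,\xi_2),$$
where $F^0,F^1$ are real polynomials on the closed unit disc.

Multiplication by $x\cdot y$ raises the degree without changing the symbol. We have $F(x,y)=F(y,x)^T$ if and only if $F^0$ is symmetric and $F^1$ is skew. The boundary of the disc is $\mathbb T$. There $F^0=F$ and $F^1=\frac12(\partial_{\theta_y}-\partial_{\theta_x})F$, both evaluated at $x=y$.

Suppose the loop has entries in $\mathcal R$, and let $H\in\mathcal R^{L\times r}$ have first column $\mathbf 1=(1,\dots,1)^T$. Let $u_a^T$ and $w_a^T$ be the rows of $TH$ and $(I-T)H$. Let $q_a$ be the least common denominator of $u_a$ and $w_a$, written as a binary form positive on $\mathbb T$. Then
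$$U_a=q_au_a/x_1,\qquad W_a=q_aw_a/x_0$$
are vectors of forms. Let $\Omega_a\in\mathbb R^{2r^2}$ be the pair $(F^0,F^1)$ of the kernel $U_a(x)W_a(y)^T$. We call $H$ *admissible* if the following hold.

- **(H1)** $\langle H,T'H\rangle=0$ on $\mathbb T$.
- **(H2)** $\langle H,SH\rangle\succ0$ on $\mathbb T$.
- **(H3)** $\langle H,T'\nabla H\rangle$ is symmetric at the special points.
- **(H4)** At every point of the closed disc, the nonnegative combinations of $\Omega_1,\dots,\Omega_L$ fill $\mathbb R^{2r^2}$.

### 4.2 The two main lemmas

The next lemma replaces the moving matrix $T$ by a constant matrix of larger size. Its proof combines Quillen's positivity theorem with a Gram matrix argument familiar from interpolation theory (Agler and McCarthy, 2002).

**Lemma 4.2.** *Let $H$ be admissible. There are a positive $\sigma\in\mathcal R$ and real vectors of forms $p_1,\dots,p_L$ with $|p_a|^2=\sigma\omega_a$ at $x=(\cos\theta,\sin\theta)$, such that the following holds. If $P$ is the block diagonal matrix with the columns $p_a$ as blocks, there is a constant symmetric matrix $A$ with*
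$$0\preceq A\preceq I,\qquad \dim\ker A=r,\qquad APH=PTH.$$

The last lemma provides a loop that is compatible with NMLR.

**Lemma 4.3.** *For every $r\ge2$ there is a positive diagonal matrix $D\in\mathbb R^{L\times L}$ with the following property. For every $\varepsilon_0>0$ there are a positive analytic function $\beta$ on $\mathbb T$, a positive vector $\gamma\in\mathcal R^L$ and a matrix $Z\in\mathcal R^{L\times L}$ such that:*

*(a) $\beta(0)=1$, $\dot\beta(0)<0$, and $\beta_1:=\beta(\pi/2)\in(1-\varepsilon_0,1)$;*

*(b) $\operatorname{diag}(\gamma)Z$ is symmetric, $Z(I-\rho\mathbf 1\gamma^T)Z=\beta^2D^2$, and $Z=\beta D$ at the special points;*

*(c) the loop $\omega=D\gamma$, $T=(I-D^{-1}Z)/(1-\beta_1)$ has an admissible $H$ with $r$ columns.*

## 5 Conclusion

Smaller safe regions cannot make the method of Shang and Kong exact on all data. Even the exact dual solution can miss almost all zero singular values over an arbitrarily wide range of tuning parameters. An exact rule must use more than the location of the dual solution. We have not determined the worst ratio $\hat k/k$ on an interval, which lies between $1+c$ and $2$, or the smallest size of a counterexample.

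## Appendix A: Cited results

**Lemma A.1** (Quillen, 1968; for matrices, Catlin and D'Angelo, 1997). *Let $F(x,y)=F(y,x)^T$ be a kernel whose symbol is positive definite on the sphere. For all large $N$, the coefficient matrix of $(x\cdot y)^NF$ is positive semidefinite.*

Subtracting a small multiple of $(x\cdot y)^{\deg F}I$ from $F$ first shows that this matrix is in fact positive definite for large $N$.

**Lemma A.2** (Krein, 1947). *A symmetric linear map from a subspace of a Euclidean space into that space has a symmetric extension to the whole space with the same norm.*

**Lemma A.3** (Witt, 1934, 1937). *A quadratic form over $\mathbb R(s)$ of dimension at least two that is positive definite at all but finitely many real $s$ represents $1$.*

**Lemma A.4** (Runge's theorem with interpolation; Walsh, 1935). *Let a function be holomorphic near a compact proper subset of the Riemann sphere. On that set it is a uniform limit of rational functions that agree with it to any given order at finitely many given points of the set.*

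If the data of Lemma A.4 are symmetric under conjugation, averaging makes the rational functions real.

## Appendix B: The proofs of results in Section 4

**Proof of Lemma 4.1.** Put $Q=\lambda^{-1}\mathbf Z^{-1}\mathbf D$ and $B=\lambda(\mathbf Z-J)Q$. Then $Q$ is invertible and $QQ^T=I-\rho zz^T$. Since $(\mathbf Z-J)z=0$,
$$BQ^T=\lambda(\mathbf Z-J),\qquad BB^T=\lambda^2(\mathbf Z-J)^2.$$
Hence $\langle Q,B\rangle=\|B\|_*$. Also $\mathbf D-B=\lambda JQ$, so $C=(Y-XB)/\lambda$ satisfies $X^TC=Q$. Thus (1) holds, and both formulas follow. ∎

**Proof of Lemma 4.2.** We first solve the kernel equation
$$\sum_a\kappa_a(x,y)\,U_a(x)W_a(y)^T=x_0y_1K(x,y),\tag{2}$$
where the scalar kernels $\kappa_a$ and the matrix kernel $K$ are symmetric and have positive definite symbols.

*Step 1: the boundary.* By (H1), $\sum_a\omega_au_aw_a^T=\rho^2K_0$, where $K_0=\langle H,SH\rangle\succ0$. Differentiation gives
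$$\sum_a\omega_a(u_a\dot w_a^T-\dot u_aw_a^T)=-\langle H,T'H\rangle-\langle H,[T,T']H\rangle+\langle H,(T-T^2)\nabla H\rangle-\langle\nabla H,(T-T^2)H\rangle.$$
By (H1) this matrix is skew. At the special points, $[T,T']=O(\rho^2)$ and $T-T^2=\rho T'+O(\rho^2)$. By (H3), the matrix therefore equals $\rho^2K_1$, with $K_1$ skew and with entries in $\mathcal R$. Consequently, on $\mathbb T$,
$$\sum_a\frac{\omega_a}{q_a^2}U_aW_a^T=\rho K_0,\qquad\sum_a\frac{\omega_a}{q_a^2}(U_a\dot W_a^T-\dot U_aW_a^T)=K_0+\rho K_1.$$
The symbol of $x_0y_1$ is $(\xi_1+i\xi_3)/2$, and $\xi_1=2\rho$ on $\mathbb T$. So both components of (2) hold on $\mathbb T$ with
$$\kappa_a=\sigma\omega_a/q_a^2,\qquad K^0=\sigma K_0,\qquad K^1=\sigma K_1/2.$$
Choose the positive common denominator $\sigma$ so that all these functions are polynomials in $\xi_1,\xi_2$.

*Step 2: the disc.* Extend these polynomials to the disc, keeping $K^0$ symmetric and $K^1$ skew. Call the extended vector $\kappa^0$. Put $\Delta=1-\xi_1^2-\xi_2^2$. Adding a large multiple of $\Delta I$ to $K^0$ makes the symbol of $K$ positive definite on the sphere.

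Equation (2) is now a linear system for $\kappa$ with polynomial coefficient matrix $\Omega=(\Omega_1,\dots,\Omega_L)$. By (H4), at each point of the disc $\Omega$ is onto and has a strictly positive null vector. A partition of unity gives a continuous positive null vector field. Approximate it by a polynomial field and project onto $\ker\Omega$. This gives a positive null field $\kappa^+$ that is rational with denominator $\det\Omega\Omega^T>0$.

The residual of $\kappa^0$ vanishes on the boundary, so it is divisible by $\Delta$. Using the right inverse $\Omega^T(\Omega\Omega^T)^{-1}$, we obtain a solution $\kappa^0+\Delta\kappa^1$. For large $t$, the solution $\kappa^0+\Delta(\kappa^1+t\kappa^+)$ is positive on the closed disc. Multiplying $\kappa$, $K$ and $\sigma$ by $\det\Omega\Omega^T$ makes everything polynomial.

*Step 3: the constant matrix.* Raise the degrees so that $\deg\kappa_a=N-\deg q_a$ and $\deg K=N-2$. Then (2) is a polynomial identity. For large $N$, Lemma A.1 makes all the coefficient matrices positive definite. Write $\kappa_a(x,y)=\tilde p_a(x)^T\tilde p_a(y)$ and put $p_a=q_a\tilde p_a$. Then $|p_a|^2=\sigma\omega_a$ on $\mathbb T$. The matrices $V=PH$ and $\tilde V=PTH$ consist of forms of degree $N$, and (2) becomes
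$$\tilde V(x)^T\big(V(y)-\tilde V(y)\big)=x_0x_1y_0y_1K(x,y).\tag{3}$$

Let $\ell$ be a linear functional on $\mathbb R^r$-valued forms of degree $N$. Applying it to the rows of $V$ and $\tilde V$ gives vectors $v_\ell$ and $\tilde v_\ell$. By (3), the form $\tilde v_\ell^Tv_{\ell'}$ is symmetric in $\ell,\ell'$, and
$$\tilde v_\ell^T(v_\ell-\tilde v_\ell)\ge0.$$
Equality holds only if $\ell$ annihilates all multiples of $x_0x_1$, that is, only if $\ell$ is a combination of evaluations at the special points. In particular, $v_\ell=0$ implies $\tilde v_\ell=0$. So $A_0v_\ell=\tilde v_\ell$ defines a symmetric map on a subspace.

This map is zero on the range $\mathcal V_0$ of $V(0)$ and is the identity on the range $\mathcal V_1$ of $V(\pi/2)$. It sends the part of its domain orthogonal to $\mathcal V_0+\mathcal V_1$ into $(\mathcal V_0+\mathcal V_1)^\perp$. On that part $\|2A_0-I\|<1$, because
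$$|2\tilde v_\ell-v_\ell|^2=|v_\ell|^2-4\tilde v_\ell^T(v_\ell-\tilde v_\ell).$$
Apply Lemma A.2 to $2A_0-I$ inside $(\mathcal V_0+\mathcal V_1)^\perp$. We obtain an extension $0\preceq A\preceq I$ of $A_0$ with $\ker A=\mathcal V_0$. By (H2), $H$ has full column rank, so $\dim\mathcal V_0=r$. ∎

**Proof of Lemma 4.3.** We build an analytic loop near an explicit model, make it rational, and then construct $H$.

*Step 1: the model.* The following curve uses the usual zigzag device for Legendrian curves (Geiges, 2008). Put
$$\alpha=\tfrac12+\tfrac38\sin16\theta,\qquad\varphi=\theta+\tfrac3{16}\sin16\theta+\tfrac1{32}\sin32\theta,$$
$$\mu=\big(\tfrac12+\tfrac13\cos16\theta\big)\sin2\varphi,\qquad\eta=\sin^2\varphi+(1-\alpha)\mu.$$
With $u=16\theta$ we have $16\varphi=u+(3+\cos u)\sin u$. This is positive for $u>0$, as one checks on $(0,\pi]$, $(\pi,4]$ and $(4,\infty)$. Moreover $\varphi$ is odd, $\varphi(\theta+\pi/2)=\varphi(\theta)+\pi/2$, and $\dot\varphi(0)=5$. Hence $\sin2\varphi/\rho$ and $\mu/\rho$ are positive analytic functions on $\mathbb T$. Also $\eta(0)=0$ and $\eta(\pi/2)=1$.

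Since $\dot\varphi=(\frac12+\frac13\cos16\theta)\dot\alpha$, we have
$$\tfrac d{d\theta}\sin^2\varphi=\mu\dot\alpha,\qquad\dot\eta=(1-\alpha)\dot\mu.\tag{4}$$
Since $|\mu|\le\frac56|\sin2\varphi|$, we also have
$$\alpha\,\eta(1-\eta)+(1-\alpha)(\eta-\mu)(1-\eta+\mu)=\tfrac14\sin^22\varphi-\alpha(1-\alpha)\mu^2\ge\tfrac{11}{144}\sin^22\varphi.\tag{5}$$

We need two finite families of auxiliary functions.

First, consider a positive analytic function $\gamma$ on $\mathbb T$, and put $t=\eta-\rho\gamma$. For each point of $\mathbb T$ and each sign, $\gamma$ can be chosen so that, at that point,
$$\pm\dot t>0,\qquad(t-t^2-\rho\dot t)/\rho^2>0.\tag{6}$$
At a nonspecial point, take $\gamma=(1-\alpha)\mu/\rho$ there, so that $t\in(0,1)$. Then choose $\dot\gamma$ to make $\dot t$ small and of the required sign. At a special point, $\dot t=\dot\rho\,((1-\alpha)\mu/\rho-\gamma)$ can have either sign, and the second expression in (6) is $\dot\gamma$ plus terms not involving $\dot\gamma$. By compactness, finitely many functions $\gamma$ serve for all points and both signs. Call them *types*.

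Second, compactness gives a finite set $\Psi\subset\mathcal R$, closed under negation and containing $1$, with the following property. At every point of the sphere, some $\psi\in\Psi$ is finite and has $\operatorname{Im}\psi/\xi_3\ne0$. On $\mathbb T$ this quotient means $\dot\psi/2$.

*Step 2: the analytic loop.* Let $\delta,\tau$ be small parameters, and let $c$ and the integer $\nu$ be large constants to be fixed in Step 3. List functions $\gamma_1,\dots,\gamma_L$ in the following order.

1. The functions $\gamma_1=\delta^2\alpha\gamma_3/(1-\alpha)$, $\gamma_2=\delta^3$, $\gamma_3=\mu/\rho+\tau\rho\dot\alpha$ and $\gamma_4=1$.
2. The pair $(c,1)$.
3. The four pairs $\big(2+\cos(2\nu\theta+j\pi/2),\ 2-\cos(2\nu\theta+j\pi/2)\big)$, $j=0,\dots,3$.
4. Four pairs $(1,1)$.
5. Three pairs $(1,1)$ for each *label* $(i,j,\psi)$, where $1\le i,j\le r$, $(i,j)\ne(1,1)$ and $\psi\in\Psi$.
6. The functions $\delta,\ \delta e^{\cos2\theta},\ \delta e^{\sin2\theta},\ 1$.
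7. A total of $n_1$ copies of each type.

Let $\mathcal A$ consist of the indices $1$ and $3$ and the first index of every pair in items 2–5. Each index in $\mathcal A$ is followed by one outside $\mathcal A$. Take $n_1=2|\mathcal A|+6r+2$. The indices of $\mathcal A$ from item 4, and from the third pair of each label, are called *outer*.

Put $d_a=\delta^a$, $D=\operatorname{diag}(d_a)$ and $\mathcal C_{ab}=2d_b/(d_a+d_b)$. The matrix $D\mathcal C$ is positive definite, being congruent to a Cauchy matrix. For small $m\in\mathbb R^L$, the implicit function theorem gives a unique analytic solution $\Phi(m)$ near $D$ of $\Phi(I-\mathbf 1m^T)\Phi=D^2$. It satisfies
$$D^{-1}\Phi(m)=I+\tfrac12\mathcal C\operatorname{diag}(m)+O(|m|^2).$$
The matrix $\operatorname{diag}(m)\Phi(m)$ is symmetric. For positive $m_a$ of comparable size, this follows from uniqueness after conjugating by $\operatorname{diag}(m)^{1/2}$. It then holds for all small $m$ by analyticity.

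For a small $\epsilon>0$, set
$$m=2\epsilon\rho\gamma,\qquad Z=\beta\,\Phi(m),\qquad f=Z\mathbf 1.$$
Determine $\beta$ from $\beta(0)=1$ and the linear differential equation
$$\gamma^T\dot f=0.\tag{7}$$

We pass to the limit by letting $\epsilon\to0$ first and $\delta\to0$ second. Then $\mathcal C_{ab}$ tends to $\mathcal C^0_{ab}$, which is $2$, $1$ or $0$ according as $b<a$, $b=a$ or $b>a$. For $\omega=D\gamma$, the normalized weights $\omega_a/\sum_b\omega_b$ tend to $\alpha$ for $a=1$, to $1-\alpha$ for $a=3$, and to zero otherwise. Thus (7) gives
$$-\frac{\dot\beta}{\epsilon\beta}\longrightarrow(1-\alpha)\frac d{d\theta}(\mu+\tau\rho^2\dot\alpha).$$
By (4), the integral of the right side over $\mathbb T$ is $\tau\int_{\mathbb T}\rho^2\dot\alpha^2$. The intermediate value theorem therefore gives a value of $\tau$, tending to zero in our limit, for which $\beta$ is periodic. We use this value.

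By (4), $(1-\beta)/\epsilon\to\eta$. So (a) holds, and (b) holds with $2\epsilon\gamma$ in place of $\gamma$. This constant rescaling does not affect admissibility. The matrix $T$ in (c) converges, with all derivatives, to
$$T^0=\eta I-\rho\,\mathcal C^0\operatorname{diag}(\gamma^0),\tag{8}$$
where $\gamma^0$ is $\gamma$ at $\delta=\tau=0$. The matrix $\Lambda$ converges as well.

*Step 3: four properties.* Put $\chi=T\mathbf 1$, $G=(T-\sin^2\theta\,I)/\rho$ and $y=\nabla(T'\mathbf 1)+T'\nabla\mathbf 1$. We show that the following hold for a suitable fixed $\delta$ and all small $\epsilon$.

**(L1)** *We have $\langle\mathbf 1,T'\mathbf 1\rangle=0$ and $\langle\mathbf 1,S\mathbf 1\rangle>0$.*

The equality says $\sum_a\omega_a\dot\chi_a=0$, which is (7). Hence $\langle\mathbf 1,S\mathbf 1\rangle=\rho^{-2}\sum_a\omega_a\chi_a(1-\chi_a)$. In the limit $\chi_1=\eta$ and $\chi_3=\eta-\mu$, so positivity follows from (5).

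**(L2)** *There are $E_\pm\in\mathcal R^{L\times n_1}$ with $\pm\langle E_\pm,T'E_\pm\rangle\succ0$ and $\langle E_\pm,SE_\pm\rangle\succ0$ on $\mathbb T$.*

Use the coordinates $\omega_a^{1/2}v_a$. As $\epsilon\to0$, the off-diagonal entries of $T$ tend to a bounded multiple of $\rho\sqrt{\gamma_a\gamma_b}\sqrt{d_ad_b}/(d_a+d_b)$. So $T$ tends, with derivatives, to $\operatorname{diag}(\eta-\rho\gamma_a^0)$.

For each sign, choose a partition of unity $\sum_jc_j^2=1$ such that type $j$ satisfies (6) on the support of $c_j$. Let the $l$th column of $E_\pm$ have entry $c_j$ at the $l$th copy of type $j$, and zeros elsewhere. The required inequalities hold in the limit, and hence near it. Finally, return to the original coordinates and approximate $E_\pm$ uniformly by matrices over $\mathcal R$.

**(L3)** *At every $\theta$, the vectors $\mathbf e_a,G\mathbf e_a$ $(a\in\mathcal A)$ and $T'\mathbf 1$ are linearly independent. At the special points they remain independent when $y$ is added.* Here $\mathbf e_a$ is the $a$th unit vector.

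The vector $(G\mathbf e_a-G_{aa}\mathbf e_a)/\gamma_a$ tends to $-2\sum_{b>a}\mathbf e_b$. Together with the $\mathbf e_a$, these limits are independent, since each index in $\mathcal A$ is followed by one outside it. Every vector in their span is constant on the four indices of item 6.

On the first three of these indices, $\chi_b$ has a common limit $\chi_*$, and $\Lambda_{bb}$ equals $0$, $-\sin2\theta$ and $\cos2\theta$. These three numbers are never all equal. By (8), the limit of
$$T'\mathbf 1=\dot\chi+\Lambda\chi-T\Lambda\mathbf 1$$
on these indices is a constant plus $\Lambda_{bb}(\chi_*-\eta)$. It is nonconstant when $\rho\ne0$, because $(\chi_*-\eta)/\rho<0$.

At a special point, $T'\mathbf 1=\dot\chi$ and $y=\ddot\chi+2\Lambda\dot\chi$. In the limit, $\dot\chi$ is constant on the first three indices and takes a different value on the fourth. On the other hand, $y$ is nonconstant on the first three, because $\dot\chi_*/\dot\rho\le(1-\alpha)\gamma_3^0-2\gamma_3^0<0$. This proves (L3).

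**(L4)** *Put $U_a^1=\chi_a/\sin\theta$ and $W_a^1=(1-\chi_a)/\cos\theta$. At every $\theta$, the pairs*
$$\big(U_a^1W_a^1,\ U_a^1\dot W_a^1-\dot U_a^1W_a^1\big),$$
*with $a\in\mathcal A$ from items 1–3, positively span $\mathbb R^2$. For two indices $a\ne b$ of $\mathcal A$ from item 5, the functions $U_a^1,U_b^1$ have no common zero, and neither do $W_a^1,W_b^1$.*

With $g=G\mathbf 1$, the displayed pair equals $\big(\chi_a(1-\chi_a)/\rho,\ -1-g_a^2-\dot g_a\big)$. We work in the limit.

Near the special points, the first coordinates for $a=1$ and $a=3$ have opposite signs, because $\dot\eta=(1-\alpha)\dot\mu$ and $\dot\eta-\dot\mu=-\alpha\dot\mu$. Elsewhere, (5) shows that one of these two indices has $\chi_a(1-\chi_a)>0$. For large $c$, the index from item 2 has $\chi_a(1-\chi_a)<0$ there. So both signs occur at every $\theta$.

For the indices of item 3, $g_a$ is a function independent of $\nu$ minus $\cos(2\nu\theta+j\pi/2)$. For large $\nu$, these indices supply pairs whose directions are uniformly close to $(0,1)$ and to $(0,-1)$. This proves the spanning statement.

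The last assertion holds because $(\chi_a-\chi_b)/\rho$ has no zero, while $W_a^1(0)=1$ and $U_a^1(\pi/2)=1$.

*Step 4: the rational loop.* Fix $\delta$ and $\epsilon$. Put $\Upsilon=\beta^2Z^{-1}$, and let $mf$ denote the entrywise product. The defining equation and the symmetry of $\operatorname{diag}(m)Z$ give
$$Z=D^2\Upsilon+fm^T=\Upsilon D^2+\mathbf 1(mf)^T,\qquad\Upsilon f=\beta^2\mathbf 1.$$
Hence $\Upsilon_{ab}=m_b(f_a-f_b)/(d_b^2-d_a^2)$ for $a\ne b$, and $\Upsilon f=\beta^2\mathbf 1$ determines the diagonal. So $Z$ is a rational function of $f$, $m$ and $\beta^2$. The identity $Z\mathbf 1=f$ becomes
$$f_a^2-\beta^2d_a^2=f_a^2\sum_bm_b+\sum_{b\ne a}\frac{d_a^2(f_a-f_b)^2}{d_b^2-d_a^2}\,m_b.\tag{9}$$
This is a linear system for $m$. At $f=d:=D\mathbf 1$ its matrix is $D^2\mathcal C$, which is invertible. For small $\epsilon$ we can therefore write $m=\mathbf a(f)-\beta^2\mathbf b(f)$, with $\mathbf a,\mathbf b$ rational. Equation (7) gives
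$$\beta^2\,\mathbf b(f)^T\dot f=\mathbf a(f)^T\dot f.\tag{10}$$

The function $\mathbf b(f)^T\dot f$ is not identically zero. Indeed, at $\theta=0$,
$$\mathbf b=(D\mathcal C)^{-1}d,\qquad\dot f=\dot\beta d+\tfrac12D\mathcal C\dot m,\qquad\dot m^T\dot f=0.$$
Thus $\dot\beta\,\mathbf b^T\dot f=\dot f^T(D\mathcal C)^{-1}\dot f$. This is positive because $\dot\chi_1(0)\ne0$.

Choose $h>0$ so small that all $\chi_a$ are holomorphic near the band $|\xi_3|\le h$ and (L4) persists on this band. Off $\mathbb T$, the pair in (L4) is understood as $(F^0,2F^1)$ for the symbol of $\chi_a(x)(1-\chi_a(y))/(x_1y_0)$.

Use Lemma A.4 to approximate each $\chi_a$ by an element of $\mathcal R$, as follows.

- If $a$ is not outer, approximate $\chi_a$ on a neighbourhood of the band.
- If $a$ is outer, approximate $\chi_a$ on $|\xi_3|\le h/2$. At the same time, approximate a constant $c_a$ on the cap $\xi_3\ge h$, and $\bar c_a$ on the opposite cap. Take $c_a=\pm\frac12,\pm\frac i2$ for item 4, and $c_a=\frac12$ for item 5.
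- In all cases, interpolate $\chi_a$ at the special points and at the zeros of $\mathbf b(f)^T\dot f$ on $\mathbb T$, to an order exceeding the multiplicities of these zeros by two.

From the new $\chi$, define $f=D(\mathbf 1-(1-\beta_1)\chi)$. Define $\beta^2$ by (10) and $m$ by (9). By the interpolation conditions, these rational functions converge to the old ones uniformly near $\mathbb T$ as the approximation improves. They also keep their values at the special points. In particular, $m/\rho$ remains positive.

The map $m\mapsto\beta\Phi(m)\mathbf 1$ is a local diffeomorphism whose inverse satisfies (9). So the new data again satisfy $f=\beta\Phi(m)\mathbf 1$. By the formula for $\Upsilon$, the matrix $Z=\beta\Phi(m)$ has entries in $\mathcal R$. Take $\gamma=m/\rho$. Then (a) and (b) hold, and (10) gives (7). The remaining assertions of (L1)–(L4) are open conditions, so they persist.

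*Step 5: the matrix $H$.* We seek $H=(\mathbf 1,v)$, where $v$ has $r-1$ columns. For $a\in\mathcal A$, we prescribe the entries $2,\dots,r$ of $u_a$ and $w_a$. They are all zero, except for the following entries when $a$ has label $(i,j,\psi)$:
$$u_a^i=\psi\,s\,(1-\chi_a)\ \text{ if }i>1,\qquad w_a^j=1-\chi_a\ \text{ if }i,j>1,\qquad w_a^j=\psi\chi_a/s\ \text{ if }i=1.$$

These prescriptions imply (H4). The unlabelled indices of $\mathcal A$ contribute only to the $(1,1)$ entry, and they positively span the corresponding plane. On the band this is (L4). On the caps it holds because the four numbers $\bar c_a(1-c_a)=\bar c_a-\frac14$ positively span $\mathbb C$.

Now take an index with label $(i,j,\psi)$, at a point where $\psi$ and $\chi_a$ are finite. Its $(i,j)$ entry is a nonnegative multiple of $(\operatorname{Re}\psi,\pm\operatorname{Im}\psi/\xi_3)$, with a sign depending only on $i$. The multiple is positive for at least one of the three indices with this label. This follows from (L4) on the band and from $c_a=\frac12$ on the caps. By the choice of $\Psi$, these vectors positively span the $(i,j)$ plane.

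If $i=1$ or $j=1$, the only other nonzero entry is $(1,1)$. Otherwise, the other nonzero entries lie in the first row and column. So the cone contains, successively, the $(1,1)$ plane, the first row and column, and everything. This is (H4).

The prescriptions amount to specifying the rows $a\in\mathcal A$ of $v$ and $Gv$ as elements of $\mathcal R^{r-1}$. We also require
$$\langle T'\mathbf 1,v\rangle=0\ \text{ on }\mathbb T,\qquad\langle y,v\rangle=0\ \text{ at the special points}.\tag{11}$$
Since $G$ is self-adjoint, (L3) shows that the conditions imposed on all of $\mathbb T$ have a right inverse over $\mathcal R$. It also shows that the two pointwise conditions can be met by adding homogeneous solutions. So there is a solution $v^0$ over $\mathcal R$.

Together with (L1), the first equation in (11) gives the first row and column of (H1). Differentiating it and using the second gives $\langle\mathbf 1,T'\nabla v\rangle=\langle T'\nabla\mathbf 1,v\rangle$ at the special points. This is the first row and column of (H3).

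It remains to correct $v^0$. Successively choose vectors $e_1^+,e_1^-,\dots,e_{r-1}^+,e_{r-1}^-$, with $e_l^\pm$ in the $\mathbb R(s)$-span of the columns of $E_\pm$. We require each chosen vector $e$ to satisfy the following:

- $e_a=(Ge)_a=0$ for $a\in\mathcal A$, and $\langle y,e\rangle=0$;
- $e$ is orthogonal to $\mathbf 1$, to the columns of $v^0$ and to all earlier vectors, for both forms $\langle\cdot,T'\cdot\rangle$ and $\langle\cdot,S\cdot\rangle$.

These are at most $n_1-2$ linear conditions. By (L2) and Lemma A.3, we can also arrange $\langle e_l^\pm,T'e_l^\pm\rangle=\pm1$. The uniform definiteness in (L2) shows that these vectors are bounded on $\mathbb T$. Hence they lie in $\mathcal R^L$, and $\langle e_l^\pm,Se_l^\pm\rangle>0$.

Let $E$ have columns $e_l^++e_l^-$, and let $\tilde E$ have columns $(e_l^+-e_l^-)/2$. Then
$$\langle E,T'E\rangle=\langle\tilde E,T'\tilde E\rangle=0,\qquad\langle E,T'\tilde E\rangle=I,\qquad\langle E,SE\rangle\succ0.$$
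For a constant $t>0$ and a skew matrix $\Theta$ over $\mathcal R$ with $\|\Theta\|\le1$, put
$$v=v^0+tE+t^{-1}\tilde E\big(\Theta-\tfrac12\langle v^0,T'v^0\rangle\big).$$
The prescriptions and (11) still hold, and now $\langle v,T'v\rangle=0$. This proves (H1).

The row $\langle\mathbf 1,Sv\rangle$ is independent of $t$, while $\langle v,Sv\rangle=t^2\langle E,SE\rangle+O(1)$. By (L1), (H2) holds for large $t$, uniformly in $\Theta$. Fix such a $t$.

Finally, take
$$\Theta=\frac{\sin4N\theta}{4N}\big(\Theta_0\cos^2\theta+\Theta_1\sin^2\theta\big),$$
with $\Theta_0,\Theta_1$ constant and skew. Compared with $\Theta=0$, this changes $\langle v,T'\nabla v\rangle$ by $\Theta_0$ and $\Theta_1$ at the two special points. Choose them to cancel the skew parts there, and take the integer $N$ large enough that $\|\Theta\|\le1$. This proves (H3). ∎

## Appendix C: The proofs of results in Sections 2 and 3

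**Proof of Proposition 2.1.** Let $B'=\sum_iu_iv_i^T$, summed over the singular pairs of $X^TC^*(\lambda)$ with singular value one. By (1), the response $Y'=XB'+\lambda C^*(\lambda)$ has the same dual solution. Its primal solution is $B'$, which has rank $\hat k(\lambda)$. ∎

**Proof of Proposition 3.1.** Write $B=B^*(\lambda)$, $Q=X^TC^*(\lambda)$, $M=X^TY$ and $\Sigma=X^TX$. Then $M=\Sigma B+\lambda Q$.

(a) The vectors $v'$ with $Bv'=0$ and $Q^TQv'=v'$ form a space of dimension $\hat k-k$. For such vectors,
$$(M^TM-\lambda^2I)v'=\lambda B^T\Sigma Qv'.\tag{12}$$
The right side lies in a space of dimension $k$, and $M^TM-\lambda^2I$ is invertible. So $\hat k-k\le k$.

(b) The set in question is semialgebraic, so it suffices to show that it contains no interval. Write $B=\lambda t\,uv^T$ with unit vectors $u,v$ and $t>0$. By (1),
$$Mv=\lambda(I+t\Sigma)u,\qquad M^Tu=\lambda(1+t\,u^T\Sigma u)v.$$
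Thus $v$ is an eigenvector of $F(t)=M^T(I+t\Sigma)^{-1}M$, with eigenvalue $w=\lambda^2(1+t\,u^T\Sigma u)$.

This eigenvalue is simple. For any unit eigenvector $\tilde v$ with eigenvalue $w$, put $b=t(I+t\Sigma)^{-1}M\tilde v$. The inequality $\lambda|b|\le|b|^2/(2t)+\lambda^2t/2$ shows that $b\tilde v^T$ has objective value at most $(\|Y\|_F^2-tw+\lambda^2t)/2$. This is the value at $B$, so uniqueness gives $\tilde v=\pm v$.

By Rellich's theorem (Kato, 1966), $F(t)$ has an analytic orthonormal eigenbasis for $t\ge0$. If the set contained an interval, one analytic eigenpair $(w(t),v(t))$ would occur for uncountably many $\lambda$. For these, $\dot w=-\lambda^2u^T\Sigma u$, where the dot now means $d/dt$. Hence $\lambda^2=w+t\dot w$. By (12) and $v'\perp v$,
$$v(t)^T\big(M^TM-(w+t\dot w)I\big)^{-1}v(t)=0$$
for uncountably many $t$. The left side is meromorphic, so it vanishes identically.

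However, $v(0)$ is an eigenvector of $M^TM$ with eigenvalue $w(0)>0$. Also $\dot w(0)=-|XMv(0)|^2<0$, since $Mv(0)$ is a nonzero vector in the row space of $X$. The left side therefore has a pole at $t=0$, a contradiction.

(c) If $\hat k=n$, then $Q$ is orthogonal and $BQ^T\succeq0$. Thus $X^{-1}Y=(BQ^T+\lambda\Sigma^{-1})Q$ is a polar decomposition. Its positive factor $R$ does not depend on $\lambda$. The matrix $BQ^T=R-\lambda\Sigma^{-1}$ is positive semidefinite and singular for only one $\lambda$. ∎

**Proof of Theorem 3.1.** Apply Lemma 4.3 with a small $\varepsilon_0\le1/2$, and then Lemma 4.2. Let $\mathbf D$ be block diagonal, equal to $d_aI$ on the coordinates of $p_a$, and let $n$ be its size. Put
$$J=\mathbf D^{1/2}\big(I-(1-\beta_1)A\big)\mathbf D^{1/2},\qquad X=J^{-1/2},\qquad Y=X\mathbf D.$$
Since $\beta_1\mathbf D\preceq J\preceq\mathbf D$, the condition number of $X$ is bounded in terms of $D$, and hence of $r$. Also
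$$\lambda_{\max}=\|J^{-1}\mathbf D\|_2\le1+\big(\|D\|_2\|D^{-1}\|_2\big)^{1/2}(\beta_1^{-1}-1).$$
This is at most $1+\varepsilon$ when $\varepsilon_0$ is small. For $\lambda\le1$, Lemma 4.1 with $\mathbf Z=\mathbf D/\lambda$ and $z=0$ gives $\hat k(\lambda)=n$. It also gives $k(\lambda)=n$ for $\lambda<1$, so $\lambda_{\max}\ge1$.

For $\theta$ near zero, put $\mathcal P=\sigma^{-1/2}\mathbf D^{-1/2}P$ and $z=\mathcal P\mathbf 1$. Then $\mathcal P^T\mathcal P=\operatorname{diag}(\gamma)$ and $\mathbf D\mathcal P=\mathcal PD$. Define $\mathbf Z(\theta)$ by $\mathbf Z\mathcal P=\mathcal PZ$, and by $\mathbf Z=\beta\mathbf D$ on the orthogonal complement of the range of $\mathcal P$. By Lemma 4.3(b), $\mathbf Z$ is symmetric and continuous, $\mathbf Z(0)=\mathbf D$, and
$$\mathbf Z(I-\rho zz^T)\mathbf Z=\beta^2\mathbf D^2.$$
The identity $APH=PTH$ gives
$$J\mathcal PH=\sigma^{-1/2}\mathbf D^{1/2}PD^{-1}ZH=\mathcal PZH=\mathbf Z\mathcal PH.$$
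So $\mathbf Z-J$ annihilates the $r$ independent columns of $\mathcal PH$, the first of which is $z$.

At $\theta=0$, the matrix $\mathbf Z-J=(1-\beta_1)\mathbf D^{1/2}A\mathbf D^{1/2}$ has $n-r$ positive eigenvalues. By continuity, $\mathbf Z-J$ is positive semidefinite of rank exactly $n-r$ for all small $\theta$. For small $\theta>0$ we have $\rho>0$ and $z\ne0$. Since $\dot\beta(0)<0$, the values $\lambda=1/\beta(\theta)$ cover an interval $(1,\lambda')$. Lemma 4.1 gives $k=n-r$ and $\hat k=n-1$ on this interval. ∎

**Proof of Corollary 3.1.** Necessity follows from $k\le\hat k$ and Proposition 3.1(c). For block diagonal data, (1) shows that the solutions are block diagonal, so $k$ and $\hat k$ are additive. Scalar data realize the pairs $(0,0)$ and $(1,1)$, and direct sums realize every $(l,l)$. For $1\le l<r$, apply Theorem 3.1 with $r-l+1$ in place of $r$. Then append $l-1$ scalar blocks with $X=1$ and $Y=1/2$. ∎

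**Proof of Theorem 3.2.** Let $(X_0,Y_0)$ be data of size $n_0$ from Theorem 3.1. Put $\vartheta=\sqrt{\lambda'}$ and $t_j=\vartheta^{-j}$ for $0\le j\le j_0$, where $t_{j_0}<\varepsilon$. Form the direct sum of $N_j\ge1$ copies of $(X_0,t_jY_0)$ for each $j$. This preserves $\lambda_{\max}$ and the condition number.

For $\lambda\in[\varepsilon,1]$, choose $j$ with $t_j<\lambda\le t_{j-1}$. Then $1<\lambda/t_j<\lambda'$. So each block of scale $t_j$ has $r$ zero singular values, of which one is detected. In the blocks of scale $t_i$ with $i<j$, none is detected.

(a) Take $r\ge2/\varepsilon$ and $\lambda_{\max}\le1+\varepsilon$. The stated range then lies in $[\varepsilon,1]$. Choose the multiplicities so that $N_j\ge n_0\sum_{i>j}N_i$. Then $n-\hat k\le2N_j$ and $n-k\ge rN_j$, which proves (a).

(b) Fix the data $(X_0,Y_0)$ once, with $r=2$ and $\lambda_{\max}\le2$. The stated range again lies in $[\varepsilon,1]$. Take $N_j=2^j$, and fix an integer $w$ with $\vartheta^w\ge2$. The blocks of scale $t_i$ with $i\ge j+w$ have zero solution. Hence $k\le n_02^{j+w}$, whereas $\hat k-k\ge2^j$. This proves (b) with $c=2^{-w}/n_0$. ∎
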